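# An Exact Network Condition for Finite Optimal Decentralized Controllers with Unreliable Delay-Free Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study controllers that cooperate to minimize the average quadratic cost of a collection of linear plants. Each controller observes the state of its own plant and communicates over an arbitrary directed network of delay-free links. Some links are perfect. The others fail at random, i.i.d. over time and with every failure pattern possible, and may be acknowledged to any prescribed controllers. Disturbances are independent, and plants are physically coupled only along paths of perfect links. Ouyang, Asghari and Nayyar solved this problem for a star network by finitely many coupled Riccati equations, and proposed their method as a general approach. We show that its scope is given by a graph condition, which we call transparency. On a transparent network, under detectability, coupled Riccati equations give the optimal strategies whenever the cost is finite. On every other network in which each controller has a plant and an input, the optimal cost is not an algebraic function of the plant and cost matrices, so no finite system of Riccati equations or matrix inequalities describes it. Moreover, for almost all such matrices with positive definite cost, no linear strategy with finite-dimensional memory and finitely many modes is optimal. A two-controller example with rational data has a transcendental optimal cost.

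## I. Introduction

In a networked control system, decisions are based on data that may be lost in transit. The effect of such losses is well understood when there is one controller. If the packets sent to the actuator are acknowledged, a modified Riccati equation gives the optimal controller. If they are not, estimation and control can fail to separate [5], [6]. For one sensor reporting to one controller, an optimal finite-memory protocol exists on any packet-dropping network, even without acknowledgments [7].

With several controllers, most explicit solutions assume reliable communication. Partial nestedness then makes linear strategies optimal [8]. Under state feedback with independent disturbances, these strategies are finite-dimensional and come from Riccati equations on every graph, both without delays [9] and with fixed delays [10]. A two-controller problem with varying delays is solved in [11]. Without partial nestedness, the best linear strategy can be infinite-dimensional [12].

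Losses between controllers were studied in [1]–[4]. There, local controllers send their states to a remote controller over lossy uplinks, and the downlinks are perfect. Ouyang, Asghari and Nayyar [1] solved the infinite horizon problem by matching its Riccati recursions with those of an auxiliary Markov jump linear system (MJLS). They proposed this as a general approach, and noted an apparent relation between the number of modes and the number of information patterns [1, Sec. VII].

In this paper, we determine the delay-free networks on which such a solution exists. Our problem is partially nested for every realization of the losses, and linear strategies are optimal on every network. One might therefore expect, as in [9], [10], that a more complicated network only needs more modes. This is false. It fails for a single unacknowledged link, and for three controllers in a line even when every packet is acknowledged to its sender.

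### A. Contributions of the Paper

All results concern the model of Section III.

1. We call a network *transparent* if, for each group of controllers that can be the only ones to know a disturbance, every member monitors every lossy link leaving the group. This can be tested in polynomial time.
2. For transparent networks and detectable costs, we find the condition for finite cost and the optimal strategies (Theorem 1). The mode of the auxiliary MJLS is the set of controllers that know a given disturbance.
3. Our main result is the converse (Theorem 2). On every other network in which each controller has a plant and an input, the optimal cost is not algebraic in the data. For almost all data with positive definite cost, no finite linear strategy (Definition 1) is optimal.
4. We specialize the condition to three acknowledgment protocols, and give an example with a transcendental optimal cost.

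Splitting the state according to who knows each disturbance is an idea of [9], [10]; see also [3]. Theorem 1 is a version of that construction with random sets. The converse uses the message-deletion argument for the coordinated attack problem [13], [14], and Samet's representation of iterated expectations by nonnegative matrices [15]. The new step is to turn a failure of common knowledge into infinitely many poles of the optimal gains.

### B. Organization

Section II fixes notation, Section III states the problem, and Section IV collects the results we cite. Section V presents the main results and Section VI applies them. Sections VII and VIII discuss and conclude. Proofs are in the Appendices.

## II. Preliminaries

### A. Notations

Controllers are indexed by $\mathcal N=\{1,\dots,N\}$. For a block matrix $P$ and $S\subseteq\mathcal N$, $[P]_S$ is the submatrix with block rows and columns in $S$. We abbreviate $[A]_S,[B]_S,[Q]_S,[R]_S$ to $A^S,B^S,Q^S,R^S$. Vectors indexed by $S$ are padded with zeros when necessary. For scalar random variables, $\langle f,f'\rangle=\mathbb E[ff']$. PSD means positive semi-definite, and $\mathrm{vec}$ stacks vectors.

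### B. Operator Definitions

As in [1], for $P,Q\succeq0$ and $R\succ0$, let
$$\Psi(P,R,A,B)=-(R+B^\top PB)^{-1}B^\top PA,$$
$$\Omega(P,Q,R,A,B)=Q+A^\top PA+A^\top PB\,\Psi(P,R,A,B).$$
The matrix $\Omega$ is the minimum over $K$ of $Q+K^\top RK+(A+BK)^\top P(A+BK)$, attained at $K=\Psi$. In particular, it is nondecreasing in $P$.

## III. System Model and Problem Formulation

Controller $n$ has a plant with state $X^n_t\in\mathbb R^{d_X^n}$ and chooses $U^n_t\in\mathbb R^{d_U^n}$. The stacked vectors, of dimensions $d_X$ and $d_U$, satisfy
$$X_0=W_0,\qquad X_{t+1}=AX_t+BU_t+W_{t+1}. \tag{1}$$
The disturbances $W^n_t$ are independent, with zero mean and identity covariance. They need not be Gaussian.

### A. Communication Model

The controllers are the nodes of a directed graph with *perfect* links and a set $\mathcal L$ of *lossy* links. Let $\Gamma_t\subseteq\mathcal L$ be the set of lossy links that work at time $t$. The $\Gamma_t$ are i.i.d. and independent of the disturbances, and every subset of $\mathcal L$ has positive probability. Independent failures with probabilities in $(0,1)$ are the main example.

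Each lossy link $e$ has a set $O(e)$ of *observers*, who see immediately whether it works. The receiver is always an observer. Further observers model acknowledgments.

For $S\subseteq\mathcal N$ and $\beta\subseteq\mathcal L$, let $\phi(S,\beta)$ be the set of nodes reachable from $S$, including $S$ itself, through perfect links and links in $\beta$. Put $S_n=\phi(\{n\},\emptyset)$. Node $i$ *monitors* $e$ if $i\in S_o$ for some $o\in O(e)$.

As in [1], information can cross several links within one time step. Nodes on a cycle of perfect links then have the same information. We merge them, so that there are no such cycles.

**Assumption 1.** The blocks $A^{in}$ and $B^{in}$ vanish unless $i\in S_n$.

This assumption is in force throughout.

### B. Information Structure and Cost

Every packet carries all that its sender knows, so no other choice of packet contents can do better. For $s\le t$, we say that $(n,s)$ *reaches* $(i,t)$ if there is a path from $n$ to $i$, possibly empty, whose links work at nondecreasing times in $[s,t]$.

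The information $H^i_t$ of controller $i$ contains, for each $(n,s)$ that reaches $(i,t)$, the state $X^n_s$ and the time-$s$ states of the links observed by $n$. A strategy $g$ consists of measurable laws $U^i_t=g^i_t(H^i_t)$. For $Q\succeq0$ and $R\succ0$, let
$$J_T(g)=\sum_{t=0}^T\mathbb E\big[X_t^\top QX_t+U_t^\top RU_t\big].$$

### C. Problem Formulation

**Problem 1.** Minimize $J_\infty(g)=\limsup_{T\to\infty}J_T(g)/(T+1)$ over all strategies. The infimum is denoted by $J^*$.

**Definition 1.** A strategy is *finite, of size at most $r$*, if its actions are generated by
$$\sigma_{t+1}=\delta(\sigma_t,\Gamma_t),\qquad \mathrm{vec}(Y_{t+1},U_t)=L(\sigma_t,\Gamma_t)\,\mathrm{vec}(Y_t,X_t), \tag{2}$$
for some map $\delta$ and matrices $L(\cdot,\cdot)$, where $\sigma_t\in\{1,\dots,r\}$, $Y_t\in\mathbb R^r$, $\sigma_0=1$ and $Y_0=0$.

Here $\sigma_t$ and $Y_t$ pool the discrete and real memories of all controllers. The optimal strategies of [1] are finite.

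**Definition 2.** An *audience* is a set $\phi(\{n\},\beta)$ with $n\in\mathcal N$ and $\beta\subseteq\mathcal L$. The network is *transparent* if, for every audience $S$, every member of $S$ monitors every lossy link leaving $S$.

If $S=\phi(\{n\},\beta)$ is an audience, so is $\phi(S,\beta')$. Indeed, it equals $\phi(\{n\},\beta''\cup\beta')$, where $\beta''$ consists of the links of $\beta$ with both ends in $S$.

**Remark 1.** Transparency has the following test. For each lossy link $e$ from $c$ to $j$, delete all nodes $m$ with $j\in S_m$. If $c$ remains, every node that shares an ancestor with $c$ in the remaining graph must monitor $e$. (A node is its own ancestor.) To see this, note that an audience omitting $j$ contains no deleted node. Conversely, the descendants of a node in the remaining graph form an audience omitting $j$.

## IV. Review of Standard Results

**(F1)** If $(A,Q^{1/2})$ is detectable, the iterates of $P\mapsto\Omega(P,Q,R,A,B)$ from zero are bounded if and only if $(A,B)$ is stabilizable.

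**(F2)** The spectral radius of an irreducible nonnegative matrix is a simple eigenvalue with a strictly positive eigenvector (Perron–Frobenius).

**(F3)** A real analytic function on a connected open set vanishes identically if it vanishes on a set of positive Lebesgue measure.

**(F4)** An analytic function $f$ on an open ball satisfies $\Phi(x,f(x))=0$ for some nonzero polynomial $\Phi$ if and only if its graph is semialgebraic. Such functions are called Nash functions. Their partial derivatives and their restrictions to affine subspaces are Nash functions. Sets defined by finitely many polynomial equations, inequalities and real quantifiers are semialgebraic [17, Chs. 2 and 8].

**(F5)** For $0<q<1$, the series $\theta_3(q)=\sum_{m\in\mathbb Z}q^{m^2}$ satisfies Jacobi's identity $\theta_3(q)^2=1+4\sum_{m\ge1}q^m/(1+q^{2m})$. Its value is transcendental when $q$ is algebraic [18].

## V. Infinite Horizon Optimal Control

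We address three questions.

- **(Q1)** Can each disturbance be treated separately on an arbitrary network?
- **(Q2)** When is the problem for one disturbance an MJLS problem?
- **(Q3)** Can a finite solution of some other form exist in the remaining cases?

### A. Answering Q1

Identify a realization of $\Gamma_{0:t}$ with the *pattern* $\gamma=\{(e,s):e\in\Gamma_s\}$, whose *slices* are $\gamma_s=\Gamma_s$. Let
$$Z^i_t(\gamma)=\{(e,s)\in\gamma:\ (o,s)\text{ reaches }(i,t)\text{ for some }o\in O(e)\}.$$
Every lossy transmission on a path to $(i,t)$ belongs to $Z^i_t(\gamma)$, because its receiver is an observer. Hence the same pairs reach $(i,t)$ under $\gamma$ and under $Z^i_t(\gamma)$. It follows that the link information in $H^i_t$ is equivalent to $Z^i_t$, and that
$$Z^i_t(\gamma)\subseteq\gamma'\subseteq\gamma\quad\Longrightarrow\quad Z^i_t(\gamma')=Z^i_t(\gamma). \tag{3}$$

Fix a node $n$. Let $\mathcal I^i_t$ be the event that $(n,0)$ reaches $(i,t)$. Let $\mathcal V^i_t$ be the space of real functions of $Z^i_t$ that vanish outside $\mathcal I^i_t$.

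A *response* for node $n$ is a sequence $u=(u_t)$ of random $d_U\times d^n_X$ matrices such that the entries in block row $i$ of $u_t$ lie in $\mathcal V^i_t$. Let $x_0$ be the $n$-th block column of the identity, let $x_{t+1}=Ax_t+Bu_t$, and put
$$F^n_T(u)=\sum_{t=0}^T\mathbb E\operatorname{tr}\big(x_t^\top Qx_t+u_t^\top Ru_t\big).$$
The numbers $f^n_T=\min_uF^n_T(u)$, $T<\infty$, are nondecreasing. Let $f^n_\infty$ be their limit.

**Lemma 1.** On every network, $J^*=\sum_nf^n_\infty$. If $J^*<\infty$, then each $F^n_\infty$ has a unique minimizer $u^n$, its value is $f^n_\infty$, and
$$U^*_t=\sum_n\sum_{s=0}^t u^n_{t-s}(\Gamma_{s:t})\,W^n_s \tag{4}$$
is an optimal strategy. Moreover, every strategy $g$ then satisfies
$$J_\infty(g)-J^*\ge\frac{\lambda_{\min}(R)}2\limsup_{T\to\infty}\frac1{T+1}\sum_{t=0}^T\mathbb E\|U_t-U_t^*\|^2. \tag{5}$$

*Proof.* See Appendix A.

### B. Answering Q2

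**Step 1: Constructing an auxiliary MJLS.** The controllers that know $W^n_0$ at time $t$ form the audience
$$M_t=\phi(M_{t-1},\Gamma_t),\qquad M_{-1}=S_n.$$
This is a Markov chain. Relax the response problem by allowing $u_t$ to be any function of $\Gamma_{0:t}$ whose block rows outside $M_t$ vanish. By Assumption 1, $x_t$ is supported on $M_{t-1}$. The relaxed problem is therefore a centralized MJLS problem with mode $M_t$. Dynamic programming [16, Ch. 4] gives, for each audience $S$,
$$P^S_0=0,\qquad P^S_{k+1}=\Omega(\Lambda^S_k,Q^S,R^S,A^S,B^S),\qquad \Lambda^S_k=\mathbb E\big[P_k^{\phi(S,\Gamma_0)}\big]_S. \tag{6}$$
The optimal relaxed cost is $\operatorname{tr}[\Lambda^{S_n}_{T+1}]_{\{n\}}$. It is attained by a linear feedback of $x_t$ whose gain depends on $t$ and $M_t$. This control is a function of $M_{0:t}$.

**Step 2: Implementing the MJLS controller.**

**Lemma 2.** On a transparent network, $M_{0:t}$ is a function of $Z^i_t$ on the event $\mathcal I^i_t$. Consequently, $f^n_T=\operatorname{tr}[\Lambda^{S_n}_{T+1}]_{\{n\}}$.

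Let $p^S>0$ be the probability that all links leaving $S$ fail. Let $\rho_S$ be the largest modulus of an uncontrollable eigenvalue of $(A^S,B^S)$, or zero if there is none.

**Lemma 3.** Suppose $(A,Q^{1/2})$ is detectable. If $p^S\rho_S^2<1$ for every audience $S$, the recursions (6) converge to their least PSD fixed point $(P^S_*,\Lambda^S_*)$. Otherwise, $\operatorname{tr}[\Lambda_k^{S_n}]_{\{n\}}\to\infty$ for some $n$.

*Proofs.* See Appendix B.

### C. Answering Q3

Fix the network, the law of $\Gamma_t$, and dimensions $d^m_X,d^m_U\ge1$. Choose any subset, possibly empty, of the off-diagonal blocks of $A$ and $B$ permitted by Assumption 1, and set the other off-diagonal blocks to zero. The *data* are the tuples $\vartheta=(A,B,Q,R)$ of this form with arbitrary $Q,R\succ0$.

Let $\Theta$ be the open set of data for which every $(A^{mm},B^{mm})$ is stabilizable. It contains almost all data, since controllability is generic.

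**Lemma 4.** The set $\Theta$ is connected. On $\Theta$, the cost $J^*$ is finite and equals the infimum of $J_\infty$ over finite strategies. Both $J^*$ and each matrix $u^n_t(\gamma)$ are real analytic in $\vartheta\in\Theta$.

*Proof.* See Appendix C.

Now suppose that the network is not transparent. Choose $n$ and $\beta$, with $|\beta|$ as small as possible, such that $S=\phi(\{n\},\beta)$ violates Definition 2. There is then a lossy link $e$ from a node of $S$ to a node $j\notin S$, and a node $i\in S$ that does not monitor $e$.

Let $\gamma^0=(\beta,\emptyset,\dots,\emptyset)$. Under this pattern, $i$ knows $W^n_0$ and $j$ does not. Let $\Pi^m_tf=1_{\mathcal I^m_t}\mathbb E[f\mid Z^m_t]$, the orthogonal projection onto $\mathcal V^m_t$. Define
$$G_t=\Pi^i_t\Pi^j_t\Pi^i_t,\qquad \chi_t=1_{\mathcal I^i_t},\qquad \kappa_t(z)=\big[(I-zG_t)^{-1}\chi_t\big](\gamma^0).$$
The operator $G_t$ computes what $i$ expects $j$ to expect. It is self-adjoint on a finite-dimensional space, with spectrum in $[0,1]$, so $\kappa_t$ is a rational function.

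**Lemma 5.** For each $t\ge1$, $G_t$ has an eigenvalue $\lambda_t\in(0,1)$ such that $1/\lambda_t$ is a pole of $\kappa_t$ and $\chi_t$ is not orthogonal to the eigenspace. Moreover, $\lambda_t\to1$.

*Proof.* See Appendix D.

In particular, the $\lambda_t$ take infinitely many values. To use this, let $h_t$ be the entry of $u^n_t(\gamma^0)$ that maps the first coordinate of $W^n_0$ to the first input of controller $i$. Form the Hankel matrix $\mathsf H=[h_{a+b+1}]_{a,b\ge0}$.

**Lemma 6.** If $J^*<\infty$ and $\mathsf H$ has infinite rank, then for each $r$ there is $\Delta_r>0$ such that every finite strategy of size at most $r$ has $J_\infty\ge J^*+\Delta_r$.

*Proof.* See Appendix E.

### D. Summary of the Infinite Horizon Results

**Theorem 1.** Suppose the network is transparent and $(A,Q^{1/2})$ is detectable.

(i) $J^*<\infty$ if and only if $p^S\rho_S^2<1$ for every audience $S$.

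(ii) In that case $J^*=\sum_n\operatorname{tr}[\Lambda_*^{S_n}]_{\{n\}}$. With $K^S=\Psi(\Lambda^S_*,R^S,A^S,B^S)$ and $\xi^S_{-1}=0$, the following finite strategy is optimal:
$$U^*_t=\sum_SK^S\xi^S_t,\qquad \xi^S_t=\sum_{S':\,\phi(S',\Gamma_t)=S}\Big[(A^{S'}+B^{S'}K^{S'})\xi^{S'}_{t-1}+\sum_{n:\,S_n=S'}W^n_t\Big]. \tag{7}$$
Here $S$ and $S'$ range over audiences, and every member of $S$ knows $\xi^S_t$.

(iii) Under this strategy, $\sup_t\mathbb E\|X_t\|^2<\infty$.

*Proof.* See Appendix B.

**Theorem 2.** Suppose the network is not transparent. Fix the law of $\Gamma_t$, dimensions $d_X^m,d_U^m\ge1$ and a coupling pattern, as in Section V-C.

(i) For almost every $\vartheta\in\Theta$ and every $r$, the infimum of $J_\infty$ over finite strategies of size at most $r$ is strictly greater than $J^*$.

(ii) No nonzero real polynomial $\Phi$ satisfies $\Phi(\vartheta,J^*(\vartheta))=0$ on a subset of $\Theta$ of positive measure.

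*Proof.* See Appendix F.

By (F4), part (ii) rules out any description of $J^*$, on any open set of data, by finitely many polynomial equations and inequalities with auxiliary unknowns. This includes coupled Riccati equations and semidefinite programs of any size whose coefficients are semialgebraic in $\vartheta$. Their dependence on the failure probabilities may be arbitrary.

**Corollary 1.** In the setting of Section V-C, the following are equivalent:

(a) the network is transparent;

(b) a finite optimal strategy exists for every $\vartheta\in\Theta$;

(c) a finite optimal strategy exists on a subset of $\Theta$ of positive measure.

*Proof.* Lemma 4 and Theorem 1 show that (a) implies (b). Clearly (b) implies (c), and (c) implies (a) by Theorem 2. ∎

## VI. Application to Acknowledgment Protocols

**Corollary 2.**

(a) Suppose only receivers observe links. The network is transparent if and only if, for every $n$, each link leaving $S_n$ ends at a node with a perfect path back to $n$. The audiences are then exactly $S_1,\dots,S_N$.

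(b) Suppose every link is lossy and is observed by exactly its sender and its receiver. The network is transparent if and only if each node has directed paths to at most one other node.

(c) If all controllers observe all links, the network is transparent.

*Proof.* See Appendix G.

In case (a), either one mode per controller suffices or, for almost all data, no finite number does. The star of [1] satisfies the condition. Its audiences are the individual local controllers and the set of all controllers, and Theorem 1 recovers the equations, thresholds and cost found there. Making one downlink lossy destroys transparency. So does adding one lossy link between two local controllers.

**Remark 2.** In case (a), we can take $\beta=\emptyset$ in Section V-C. Theorem 2(i) then holds even if the matrix $L$ in (2) is an arbitrary function of $t$ and $\Gamma_{0:t}$, with only the dimension of $Y_t$ bounded. See Appendix E.

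The obstruction can also be seen in a single numerical instance.

**Theorem 3.** Let controller 1 have the plant
$$X_{t+1}=\begin{bmatrix}1/2&0\\1&0\end{bmatrix}X_t-\begin{bmatrix}0\\1\end{bmatrix}U^1_t+W_{t+1}.$$
Let controller 2 have a scalar input and no plant, and let the stage cost be $\|X_t\|^2+(U^1_t)^2+2(U^1_t-U^2_t)^2$. The only link goes from 1 to 2 and fails with probability $1/16$. If it is acknowledged, then $J^*=190/63$. If it is not, then
$$J^*=\frac{25}6-\frac12\,\theta_3(1/4)^2=3.0299\ldots$$
This number is transcendental, and no finite strategy attains it.

*Proof.* See Appendix G.

## VII. Discussion

### A. The Meaning of the Modes

In [1], the auxiliary MJLS is regarded as a purely mathematical device. Lemmas 1 and 2 give it a meaning. Its clock is the age of one disturbance, its state is the effect of that disturbance, and its mode is the set of controllers that know it. The modes therefore count audiences rather than link patterns. This explains why a star with $N$ uplinks has $N+1$ modes and not $2^N$.

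### B. Scope of the Results

We have not treated link delays, measurement noise, or physical coupling across lossy links. Theorem 2(i) concerns the linear strategies of Definition 1, and says nothing about nonlinear encodings of the past. Its exceptional set is not empty: if $A,B,Q,R$ are block diagonal, local feedback is optimal on every network. Finally, Lemma 4 shows that finite strategies of growing size approach $J^*$ throughout $\Theta$.

## VIII. Conclusion

We considered decentralized state feedback with independent disturbances over delay-free unreliable networks, with physical coupling along perfect paths. In this model, transparency marks the limit of the coupled Riccati approach. It guarantees that whoever knows a disturbance also knows who else does. When it fails, and every controller has a plant and an input, the optimal cost is not algebraic and almost no instance has a finite optimal strategy.

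## Appendix A: Proof of Lemma 1

**Replacing states by disturbances.** We follow the reduction of [8]. Let $\tilde H^i_t$ be $H^i_t$ with each $X^m_s$ replaced by $W^m_s$. By Assumption 1, for $s\ge1$,
$$W^m_s=X^m_s-\sum_{l:\,m\in S_l}\big(A^{ml}X^l_{s-1}+B^{ml}U^l_{s-1}\big).$$
If $(m,s)$ reaches $(i,t)$, so does each $(l,s-1)$ in this sum, and so does every pair that reaches $(l,s-1)$. By induction on $t$, $H^i_t$ and $\tilde H^i_t$ determine each other once the earlier control laws are fixed. Strategies therefore generate exactly the processes in which each $U^i_t$ is a function of $\tilde H^i_t$. These form a linear space.

**Finite horizon.** Suppose $J_T(g)<\infty$, so that $U_{0:T}$ and $X_{0:T}$ are square integrable. For each $(n,s)$ and $s\le t\le T$, put
$$u_{t-s}=\mathbb E[U_t(W^n_s)^\top\mid\Gamma_{s:t}],\qquad x_{t-s}=\mathbb E[X_t(W^n_s)^\top\mid\Gamma_{s:t}].$$
By (3), $\tilde H^i_t$ is a function of the disturbances, of $\Gamma_{0:s-1}$, and of the part of $Z^i_t$ at times $s,\dots,t$. The last is $Z^i_{t-s}(\Gamma_{s:t})$ after a time shift, and the first two are independent of $\Gamma_{s:t}$. Also, $\tilde H^i_t$ does not involve $W^n_s$ unless $(n,s)$ reaches $(i,t)$. Thus $u$ is a response. By (1) and independence, $x$ is its state sequence.

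The vectors $u_{t-s}W^n_s$ and $x_{t-s}W^n_s$ are the componentwise projections of $U_t$ and $X_t$ onto the space of variables $f(\Gamma_{s:t})^\top W^n_s$. These spaces are orthogonal for distinct $(n,s)$. Bessel's inequality, applied to $Q^{1/2}X_t$ and $R^{1/2}U_t$, gives
$$J_T(g)\ge J_T^*:=\sum_n\sum_{s=0}^Tf^n_{T-s}.$$
Superposing optimal responses attains this bound. In particular, $J^*\ge\lim_TJ_T^*/(T+1)=\sum_nf^n_\infty$.

**Infinite horizon.** Suppose this sum is finite. Since $R\succ0$, the time-$t$ components of the minimizers of $F^n_T$ are bounded in $T$, and they lie in a finite-dimensional space. A diagonal subsequence converges to a response $u^n$ with $F^n_T(u^n)\le f^n_\infty$ for every $T$. Hence $u^n$ minimizes $F^n_\infty$, and it is unique by strict convexity. By orthogonality, the strategy $g^*$ in (4) has expected stage cost $\sum_nF^n_t(u^n)\le\sum_nf^n_\infty$. It is therefore optimal.

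**Proof of (5).** Let $U^{(T)}$ minimize $J_T$. Since $J_T$ is quadratic on a linear space,
$$J_T(g)-J^*_T\ge\lambda_{\min}(R)\sum_{t\le T}\mathbb E\|U_t-U^{(T)}_t\|^2.$$
Apply this to both $g$ and $g^*$. Then use $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$ and $J_T(g^*)-J_T^*=o(T)$. ∎

## Appendix B: Proofs of Lemmas 2 and 3 and Theorem 1

**Lemma 2.** Let $\gamma\in\mathcal I^i_t$ and $\gamma'=Z^i_t(\gamma)$. We show by induction that $M_s(\gamma')=M_s(\gamma)$ for $s\le t$. This holds for $s=-1$.

Suppose it holds for $s-1$, but $S=M_s(\gamma')$ is a proper subset of $M_s(\gamma)$. Then some $e\in\gamma_s\setminus\gamma'_s$ leaves $S$. Take a path from $(n,0)$ to $(i,t)$ under $\gamma$, and let $m$ be its position at the start of step $s$. Then $m\in M_{s-1}\subseteq S$, so $m$ monitors $e$. Since $(m,s)$ reaches $(i,t)$, we get $(e,s)\in\gamma'$, a contradiction.

Hence every relaxed control that is a function of $M_{0:t}$ is a response. This includes the optimal one. ∎

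**Lemma 3.** Monotonicity of $\Omega$ shows that the iterates (6) are nondecreasing and lie below every PSD fixed point. If they are bounded, they converge to the least one. Note that $\Lambda^S_k$ is $p^SP^S_k$ plus PSD terms from strictly larger audiences.

Suppose all $p^S\rho_S^2<1$, and assume that the iterates are bounded for all audiences strictly containing $S$. Choose $K$ such that $\sqrt{p^S}(A^S+B^SK)$ is Schur stable. For some constant matrix $C$,
$$P^S_{k+1}\preceq C+p^S(A^S+B^SK)^\top P^S_k(A^S+B^SK).$$
So $P^S_k$ is bounded. Downward induction on $|S|$ proves the first claim.

Now suppose $p^S\rho_S^2\ge1$ for some $S$. The coordinates in $S$ span an $A$-invariant subspace, so $(\sqrt{p^S}A^S,(Q^S)^{1/2})$ is detectable. The matrices $P^S_k$ dominate the ordinary Riccati iterates for $(\sqrt{p^S}A^S,\sqrt{p^S}B^S)$, which are unbounded by (F1). Hence $\operatorname{tr}[\Lambda^S_k]_{\{n\}}\to\infty$ for some $n\in S$.

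This trace is the optimal $k$-stage relaxed cost for a disturbance at $n$ when $M_{-1}=S$. Replacing $S$ by its subset $S_n$ shrinks every $M_t$, and so cannot lower that cost. ∎

**Theorem 1.** Lemmas 1–3 give (i) and the formula for $J^*$. By Lemma 2, the feedback $u_t=K^{M_t}x_t$ is a response. Along it, the fixed point equations telescope to
$$F^n_T(u)=\operatorname{tr}[\Lambda^{S_n}_*]_{\{n\}}-\mathbb E\operatorname{tr}\big(x_{T+1}^\top P_*^{M_{T+1}}x_{T+1}\big)\le f^n_\infty.$$
So this response is $u^n$. In (4), group the disturbances by their current audience, and let $\xi^S_t$ be the total state contribution of group $S$. This gives (7).

By Lemma 2, a member of $S$ knows which disturbances belong to that group, their values and their mode histories. Thus it knows $\xi_t^S$. The strategy is finite, with $Y_t=(\xi^S_{t-1})_S$, because $W_t=X_t-\sum_S(A^S+B^SK^S)\xi^S_{t-1}$.

Finally, the expected stage cost is at most $J^*$, so $Q^{1/2}X_t$ and $U_t$ have bounded second moments. Choose $C$ with $A-CQ^{1/2}$ Schur stable. Writing $AX_t=(A-CQ^{1/2})X_t+CQ^{1/2}X_t$ in (1) proves (iii). ∎

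## Appendix C: Proof of Lemma 4

Given $\vartheta\in\Theta$, choose a block diagonal $K$ such that each $A^{mm}+B^{mm}K^{mm}$ is Schur stable.

**Connectedness.** Shrink the off-diagonal blocks of $A$ and $B$ to zero. Then move $A$ linearly to $A+BK$, which preserves stabilizability. Then shrink $A$ to zero, shrink $B$ to zero, and move $Q$ and $R$ linearly to the identity. This path stays in $\Theta$.

**Analyticity.** Perfect links form no cycle, so $A+BK$ is block triangular in a suitable order. It is therefore Schur stable, and remains so for nearby data with $K$ fixed.

Substitute $u_t=Kx_t+v_t$. Since $\mathcal V^l_t\subseteq\mathcal V^m_{t+1}$ whenever $m\in S_l$, induction shows that block row $m$ of $x_t$ has entries in $\mathcal V^m_t$ if either $u$ or $v$ is a response. Thus $u$ is a response if and only if $v$ is. As $Q,R\succ0$, the cost is finite exactly when $v$ lies in the Hilbert space of responses with $\sum_t\mathbb E\|v_t\|^2<\infty$. This space does not depend on $\vartheta$.

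Let $\mathsf S$ be the unit delay on sequences. The operator $(I-\mathsf S(A+BK))^{-1}$ is bounded and depends analytically on $\vartheta$. Consequently,
$$F^n_\infty=c(\vartheta)+2\langle b(\vartheta),v\rangle+\langle v,H(\vartheta)v\rangle$$
with analytic coefficients. The operator $H$ is coercive, because $v=u-Kx$ and $Q,R\succ0$. So the minimizer $v^n=-H^{-1}b$ and the minimum are analytic. Evaluation at a pattern is a bounded linear functional, so each $u^n_t(\gamma)$ is analytic too.

**Approximation.** The strategy
$$U_t=KX_t+\sum_n\sum_{s=\max(0,t-\ell)}^tv^n_{t-s}(\Gamma_{s:t})W^n_s$$
is finite. It stores the last $\ell$ slices, the last $\ell$ disturbances, and $AX_{t-1}+BU_{t-1}$. Its average cost is the sum of the costs of the truncated responses, which tends to $J^*$ as $\ell\to\infty$. ∎

## Appendix D: Proof of Lemma 5

Fix $t\ge1$ and drop it from the notation. For $m\in\{i,j\}$, an *$m$-cell* is a level set of $Z^m$ contained in $\mathcal I^m$. Let $\mathcal D$ be the smallest set of patterns that contains $\gamma^0$ and contains every $i$-cell and $j$-cell that it meets. We first show that $j$ is informed on almost all of $\mathcal D$ when $t$ is large.

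**Step 1: Node $n$ monitors every link of $\beta$.** Let $f\in\beta$. By minimality of $\beta$, the audience $S'=\phi(\{n\},\beta\setminus\{f\})$ does not violate Definition 2. Hence $S'\ne S$, so $f$ leaves $S'$. Since $n\in S'$, it monitors $f$.

**Step 2: A set containing $\mathcal D$.** Call $\alpha\subseteq\mathcal L$ *self-announcing* if $i,j\in\phi(O(f),\alpha)$ for every $f\in\alpha$. Let $\mathcal C$ be the family of subsets of $\mathcal L$ that contain no nonempty self-announcing set. It is closed under taking subsets.

We have $i\notin\phi(O(e),\{e\})$. Indeed, a path that uses $e$ continues from the observer $j$, and no observer of $e$ has a perfect path to $i$. In particular, $\{e\}\in\mathcal C$. Define
$$\mathcal B=\{\gamma:\ \gamma_0\supseteq\beta,\ \ \gamma_1,\dots,\gamma_t\in\mathcal C\}.$$
Then $\gamma^0\in\mathcal B\subseteq\mathcal I^i$.

Suppose $\gamma\in\mathcal B$ and $\gamma'$ lie in the same $m$-cell. Since $(n,0)$ reaches $(m,t)$, Step 1 gives $\beta\times\{0\}\subseteq Z^m(\gamma)=Z^m(\gamma')\subseteq\gamma'$. If a slice $\gamma'_s$ with $s\ge1$ contains a self-announcing set $\alpha$, then $\alpha\times\{s\}\subseteq Z^m(\gamma')=Z^m(\gamma)\subseteq\gamma$, so $\alpha=\emptyset$. Thus $\gamma'\in\mathcal B$, and we conclude that $\mathcal D\subseteq\mathcal B$.

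Put $\pi=\mathbb P(\Gamma_0\in\mathcal C)$ and $\pi_e=\mathbb P(\Gamma_0=\{e\})>0$. On $\mathcal B$, the sender of $e$ is informed at time 0, so any later slice equal to $\{e\}$ informs $j$. Therefore
$$\mathbb P(\mathcal D\setminus\mathcal I^j)\le(\pi-\pi_e)^t. \tag{8}$$

**Step 3: A set contained in $\mathcal D$.** Let $\gamma\in\mathcal B$ have $\gamma_0=\beta$ and $\gamma_1=\{e\}$. Both $i$ and $j$ are informed under every such pattern.

Suppose the last nonempty slice is $\gamma_s$ with $s\ge2$. It is not self-announcing, so $m\notin\phi(O(f),\gamma_s)$ for some $f\in\gamma_s$ and $m\in\{i,j\}$. No lossy link works after time $s$, so $(f,s)\notin Z^m(\gamma)$. By (3), deleting $(f,s)$ gives a pattern in the same $m$-cell, and this pattern has the same form.

Repeating the deletion joins $\gamma$, through cells, to $(\beta,\{e\},\emptyset,\dots,\emptyset)$. Since $i\notin\phi(O(e),\{e\})$, this last pattern lies in the $i$-cell of $\gamma^0$. Hence $\gamma\in\mathcal D$, and
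$$\mathbb P(\mathcal D)\ge\mathbb P(\Gamma_0=\beta)\,\pi_e\,\pi^{t-1}. \tag{9}$$

**Step 4: The eigenvalue.** The set $\mathcal D$ is a union of $i$-cells, and $\mathcal D\cap\mathcal I^j$ is a nonempty union of $j$-cells. So $G$ is block diagonal with respect to $\mathcal D$ and its complement.

As a matrix indexed by patterns, $G$ is nonnegative. For $\gamma,\gamma'\in\mathcal D$, its entry is positive exactly when some $j$-cell meets both of their $i$-cells. By the definition of $\mathcal D$, this block is irreducible. Let $\lambda_t>0$ be its spectral radius. By (F2), it is a simple eigenvalue of the block, with a unit eigenvector $\psi$ that is positive on $\mathcal D$.

Testing with $1_{\mathcal D}$, and using (8) and (9), gives
$$\lambda_t\ge\frac{\|\Pi^j1_{\mathcal D}\|^2}{\|1_{\mathcal D}\|^2}=1-\frac{\mathbb P(\mathcal D\setminus\mathcal I^j)}{\mathbb P(\mathcal D)}\longrightarrow1.$$
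Since $\psi=\Pi^i\psi$, we have $\lambda_t=\|\Pi^j\psi\|^2$. If $\lambda_t=1$, then $\psi=\Pi^j\psi$, so $\psi$ vanishes at $\gamma^0\notin\mathcal I^j$. This contradicts positivity. Hence $\lambda_t<1$.

Finally, $\langle\psi,\chi\rangle>0$. In the spectral expansion of $\kappa_t$, the coefficient of $(1-z\lambda_t)^{-1}$ is $\psi(\gamma^0)\langle\psi,\chi\rangle>0$. So $1/\lambda_t$ is a pole. ∎

## Appendix E: Proofs of Lemma 6 and Remark 2

Let $D=r(r+d_X)$. Choose $\ell$ such that $[h_{a+b+1}]_{a,b=0}^{\ell}$ has rank greater than $D$. Matrices of rank at most $D$ form a closed set. Hence there is $\eta>0$ such that
$$\sum_{t=1}^{2\ell+1}(\tilde h_t-h_t)^2\ge\eta$$
whenever $[\tilde h_{a+b+1}]_{a,b=0}^\ell$ has rank at most $D$.

Consider a strategy of size at most $r$. Given the link states, its closed loop is linear. Let $w_s$ be the first coordinate of $W^n_s$, and consider the event
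$$\Gamma_s=\beta,\qquad\Gamma_{s+1}=\dots=\Gamma_{s+2\ell+1}=\emptyset.$$
Its probability $\pi_0>0$ does not depend on $s$. On this event, let $\tilde h_t$ be the coefficient of $w_s$ in the first input of controller $i$ at time $s+t$. The corresponding coefficient in $U^*$ is $h_t$.

For $1\le t\le2\ell+1$, place the coefficient of $w_s$ in $\mathrm{vec}(Y_{s+t},X_{s+t})$ in block $\sigma_{s+t}$ of an otherwise zero vector with $r$ blocks. By (1) and (2), this vector follows a time-invariant linear recursion of dimension $D$, and $\tilde h_t$ is a fixed linear function of it. So the Hankel matrix of $\tilde h$ has rank at most $D$.

Distinct disturbances contribute orthogonally. Summing over $s$ gives
$$\sum_{t\le T}\mathbb E\|U_t-U^*_t\|^2\ge(T-2\ell)\pi_0\eta.$$
By (5), we can take $\Delta_r=\lambda_{\min}(R)\pi_0\eta/2$.

For Remark 2, let $\beta=\emptyset$, and suppose all lossy links fail from time $s-\ell-1$ to time $s+\ell$. The optimal coefficient of $w_{s-b-1}$ in the same input at time $s+a$ is $h_{a+b+1}$. For a linear strategy with $Y_t\in\mathbb R^r$, the matrix of these coefficients factors through $(Y_s,X_s)$, however $L$ depends on time and on the link states. Its rank is thus at most $r+d_X\le D$. Each such window contributes a fixed positive expected error, and (5) applies again. ∎

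## Appendix F: Proof of Theorem 2

**Step 1: A two-parameter family.** Take $n,i,j$ from Section V-C. Let $\mathbf x_m$ and $\mathbf u_m$ be the unit vectors of the first state and the first input of node $m$. For $\tau\in\mathbb R$ and $|\varepsilon|<1$, set
$$A=\tfrac12\mathbf x_n\mathbf x_n^\top,\qquad B=\tau\,\mathbf x_i\mathbf u_i^\top,$$
$$Q=I+(\mathbf x_n+\mathbf x_i)(\mathbf x_n+\mathbf x_i)^\top,\qquad R=I-\varepsilon(\mathbf u_i\mathbf u_j^\top+\mathbf u_j\mathbf u_i^\top).$$
These data lie in $\Theta$. The case $i=n$ is allowed.

The matrix $A$ annihilates every coordinate vector other than $\mathbf x_n$. Disturbances in those coordinates need no control and contribute a constant cost. For the disturbance along $\mathbf x_n$, only the first inputs $y_t\in\mathcal V^i_t$ and $y'_t\in\mathcal V^j_t$ of controllers $i$ and $j$ are useful.

The input $y'_t$ does not affect the state, so its optimal value is $\varepsilon\Pi^j_ty_t$. The control cost at time $t$ becomes $\langle y_t,(I-\varepsilon^2G_t)y_t\rangle$. The state is $2^{-t}\mathbf x_n+\tau\sum_{s<t}A^{t-1-s}\mathbf x_iy_s$. Up to a constant, the total cost is therefore
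$$\sum_t\Big(\langle y_t,(I-\varepsilon^2G_t)y_t\rangle+2\tau\omega\,2^{-t}\langle\chi_t,y_t\rangle\Big)+\tau^2\mathcal Q(y).$$
Here $\mathcal Q$ is a bounded nonnegative quadratic form, and $\omega=\sum_{k\ge0}2^{-k-1}\mathbf x_n^\top QA^k\mathbf x_i>0$.

Since $I-\varepsilon^2G_t\succeq(1-\varepsilon^2)I$ for all $t$, we can expand the minimizer in $\tau$. For fixed $\varepsilon$,
$$h_t=-\tau\omega\,2^{-t}\kappa_t(\varepsilon^2)+O(\tau^3),\qquad J^*=\text{const}-\tau^2\omega^2\mu(\varepsilon^2)+O(\tau^4), \tag{10}$$
where
$$\mu(z)=\sum_{t\ge0}4^{-t}\langle\chi_t,(I-zG_t)^{-1}\chi_t\rangle.$$

**Step 2: Proof of (i).** Suppose that, for some $D$, every $D\times D$ minor of $\mathsf H$ vanishes identically on $\Theta$. Restrict to the family above, divide by $\tau^D$, and let $\tau\to0$. The factors $2^{-t}$ only rescale rows and columns. By (10), all $D\times D$ minors of $[\kappa_{a+b+1}(z)]$ vanish for $0\le z<1$, and hence as rational functions.

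The first $D$ columns of this matrix are then dependent over the field $\mathbb R(z)$. So there are $k<D$ and rational functions $c_l$ with
$$\kappa_{t+k}=\sum_{l<k}c_l\,\kappa_{t+l}\qquad\text{for all }t\ge1.$$
By induction, every pole of every $\kappa_t$, $t\ge1$, is a pole of one of $c_0,\dots,c_{k-1},\kappa_1,\dots,\kappa_k$. This is a finite set, which contradicts Lemma 5.

Thus, for each $D$, some $D\times D$ minor is not identically zero on $\Theta$. By Lemma 4 and (F3), it vanishes only on a null set. Outside the countable union of these sets, $\mathsf H$ has infinite rank, and Lemma 6 gives (i).

**Step 3: Proof of (ii).** Suppose such a $\Phi$ exists. By Lemma 4 and (F3), the identity holds throughout $\Theta$. So $J^*$ is a Nash function near the point $\tau=\varepsilon=0$ of the family. Restrict it to the family, differentiate twice in $\tau$, and set $\tau=0$. By (F4) and (10), $\mu(\varepsilon^2)$ is a Nash function near zero. Hence
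$$\sum_{l=0}^kc_l(\varepsilon)\,\mu(\varepsilon^2)^l=0 \tag{11}$$
for polynomials $c_l$ with $c_k\not\equiv0$.

By the spectral theorem, $\mu(z)=\sum_\lambda\nu_\lambda/(1-z\lambda)$. The sum is over countably many $\lambda\in[0,1]$, with $\nu_\lambda\ge0$ and $\sum_\lambda\nu_\lambda\le4/3$. By Lemma 5, $\nu_{\lambda_t}>0$. The function $\mu$ is holomorphic off $[1,\infty)$, so (11) holds on the connected set $\{\varepsilon\in\mathbb C:\varepsilon^2\notin[1,\infty)\}$.

Take $z=1/\lambda_t+\sqrt{-1}\,y$ with $y>0$. Every term of $\mu(z)$ has nonnegative imaginary part, so
$$\operatorname{Im}\mu(z)\ge\frac{\nu_{\lambda_t}}{\lambda_ty}\longrightarrow\infty\qquad\text{as }y\downarrow0.$$
Put $\varepsilon=\sqrt z$ in (11), divide by $\mu(z)^k$, and let $y\downarrow0$. This gives $c_k(\lambda_t^{-1/2})=0$ for every $t\ge1$. By Lemma 5, $c_k$ has infinitely many zeros, a contradiction. ∎

## Appendix G: Proofs of Corollary 2 and Theorem 3

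**Corollary 2.** (a) Node $n$ monitors a link with receiver $j$ exactly when $n\in S_j$. This proves necessity. Conversely, suppose the condition holds, and let a link with receiver $j$ leave $S_n$. Then $S_n\subseteq S_j$, so every member of $S_n$ monitors the link, and crossing it enlarges $S_n$ to $S_j$. Every audience arises from some $S_n$ by successive crossings, so it is of the form $S_m$.

(b) Suppose $n$ has paths to two other nodes. Then some two-element audience $\{n,m\}$ has a link leaving it. Only one of its members is the sender, and the other does not monitor the link. Otherwise, every audience is a singleton, which monitors its outgoing links, or a pair with no link leaving it.

(c) This is immediate from Definition 2. ∎

**Theorem 3.** Put $p=1/16$ and apply Lemma 1. A disturbance in the second coordinate costs 1 and needs no control. For a disturbance in the first coordinate, let $y_t$ be the response of controller 1. Controller 2 is still uninformed at age $t$ with probability $p^{t+1}$. Once informed, it copies $y_t$.

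With acknowledgments, controller 1 knows which case holds. The effective weight on $y_t^2$ is 1 if controller 2 is informed and 3 otherwise. Minimizing at each age gives
$$J^*=1+\sum_{t\ge0}4^{-t}\Big(\frac32+\frac{p^{t+1}}4\Big)=\frac{190}{63}.$$

Without acknowledgments, $y_t$ is deterministic, and the cost of the response is
$$\sum_{t\ge0}\Big(4^{-t}+(2^{-t}-y_t)^2+(1+2p^{t+1})y_t^2\Big).$$
The minimizer is $y_t=2^{-t}/(2+2p^{t+1})$. With $q=1/4$ we have $p=q^2$, and (F5) gives
$$J^*=\frac{11}3-2\sum_{m\ge1}\frac{q^m}{1+q^{2m}}=\frac{25}6-\frac12\theta_3(q)^2,$$
which is transcendental.

After rescaling rows and columns, $[y_{a+b+1}]$ is the Cauchy matrix $[1/(p^{-a}+p^{b+2})]$, whose leading minors are all nonzero. Lemma 6, with $n=i=1$ and $\beta=\emptyset$, shows that no finite strategy is optimal. ∎
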